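# Adaptive Control Almost Surely Finds Synchronizing Gains for Lorenz Networks with Full-State Diffusive Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual Lyapunov proof of adaptive synchronization shows that the errors vanish and the gains converge. It gives no rate, and it does not show that the limiting gains would synchronize the network. This paper settles both questions for classical Lorenz oscillators with linear full-state diffusive coupling on any nonnegatively weighted digraph, under the controllers $u_i=-d_ie_i$, $\dot d_i=k_i\|e_i\|^2$. For Lebesgue almost every reference in the basin of the attractor, initial state and nonnegative initial gain, the limiting gains make the largest transverse Lyapunov exponent strictly negative. The adaptive error has exactly this exponent. The result follows from a criterion for nonuniformly hyperbolic nodes with one expanding direction whose rate fluctuates. The criterion applies to convergent solutions, provided that the linearized coupling acts alike on all state components and the terminal coupling matrix is Hurwitz. An example shows that the fluctuation hypothesis cannot be dropped.

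## I. Introduction

Networks of coupled chaotic oscillators arise in physics, biology and communication engineering, and a basic question is how much feedback makes them synchronize. For constant gains, the threshold is determined by the largest transverse Lyapunov exponent $\Lambda$ [2], [3]. This exponent depends on the attractor and on the network structure, which are often unknown.

Zhou, Lu and Lü [1] avoided this difficulty by letting each node raise its gain at a rate proportional to its squared error. Under Lipschitz-type bounds, the errors tend to zero and the gains tend to a finite vector $d^\infty$. However, their Lyapunov function does not locate $d^\infty$ relative to the threshold. The gains might stop short of it or creep up to it. Thus it remains to decide whether adaptation finds a synchronizing gain at all.

For the Byrnes–Willems controller [4], the corresponding question is known as stability of the terminal system [5]. Townley [6] studied it for switched gains and linear time-invariant plants. Krstić [7] used invariant manifolds to study the limits of adaptive stabilizers of an equilibrium, and Townley [8] showed that a destabilizing limit can attract an open set. Sun, Rantzer, Li and Robertsson [9] obtain exponential synchronization once the gains exceed a worst-case bound, but adaptation may stop below such a bound. Sorrentino, Barlev, Cohen and Ott [10] derived a master stability function for a different adaptive law. To our knowledge, the sign of $\Lambda(d^\infty)$ has not been determined for deterministic chaotic nodes under the law of [1].

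In the following, we prove that $\Lambda(d^\infty)<0$ for almost all initial data in Lorenz networks with linear full-state diffusive coupling, nonnegative weights and nonnegative initial gains. The reference starts in the basin of the attractor. The controller is unchanged, and the network size, the digraph and the adaptation rates are arbitrary. The reason is that chaotic expansion fluctuates like a random walk. At a marginal gain, these fluctuations keep producing bursts of error, which is incompatible with convergence.

The main difficulty is that the reference is deterministic, so the present error already depends on its future itinerary. We control this dependence by estimating the error together with its Lipschitz constant along the expanding direction. The other ingredients adapt known ideas: induced Markov structures [11], martingale approximation [12], small moments near an invariant set [13], and nonconvergence by conditional escape estimates [14]. Our conditions exclude couplings that treat the state components differently, including the coupling simulated in [1].

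Section II gives the model and hypotheses. Section III proves a local criterion, a global criterion and the theorem for Lorenz networks. Section IV presents an example, and Section V concludes.

## II. Preliminaries

### A. The network model

Consider the network
$$\dot x_i=f(x_i)+h_i(x_1,\dots,x_N)+u_i,\qquad 1\le i\le N, \tag{1}$$
where $x_i\in\mathbb R^p$ and the unknown functions $f,h_i$ are $C^2$. Let $\dot s=f(s)$ and $e_i=x_i-s$, and let $e,h,u$ denote the stacked vectors. The controllers of [1] are
$$u_i=-d_ie_i,\qquad \dot d_i=k_i\|e_i\|^2,\qquad k_i>0. \tag{2}$$
They belong to the family
$$u=-\sum_l d_l(G_l\otimes I_p)e,\qquad \dot d_l=e^TQ_le, \tag{3}$$
with finitely many constant matrices $G_l,Q_l$. This family also contains adaptive pinning and adaptive edge weights.

*Hypothesis 1:* (H1) There is a constant matrix $B$ such that $h(s,\dots,s)=0$ and $Dh(s,\dots,s)=B\otimes I_p$ for all $s$.

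Put $M(d)=B-\sum_l d_lG_l$. The error system is
$$\dot e=[I_N\otimes Df(s)+M(d)\otimes I_p]e+g(s,e). \tag{4}$$
Here $g(s,0)=0$ and, on bounded sets,
$$\begin{aligned}\|g(s,e')-g(s,e)\|&\le C(\|e\|+\|e'\|)\|e'-e\|,\\ \|g(s',e)-g(s,e)\|&\le C\|s'-s\|\,\|e\|.\end{aligned} \tag{5}$$
The letters $C,c$ denote positive constants that may change from line to line.

### B. Hypotheses on the reference

Let $s_y(t)$, $t\ge0$, be a measurable family of references in a fixed compact set, indexed by a probability space $(Y,\mathbb P)$. Write $\Phi(t,t')$ for the transition matrix of $Df(s_y(t))$.

Let $\mathcal F_0=\{Y\},\mathcal F_1,\dots$ be refining countable partitions that generate the $\sigma$-algebra modulo null sets. The elements of $\mathcal F_n$ have positive probability and are called *$n$-cells*. Write $\mathbb E_n,\mathbb P_n$ for conditioning on $\mathcal F_n$. Let $t_n$ and $S_n$ be constant on $n$-cells, with $t_0=S_0=0$, and put $\tau_n=t_{n+1}-t_n$.

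*Hypothesis 2:* (H2) The following hold with uniform constants.

(a) $\tau_n\ge1$, $S_{n+1}-S_n\ge1$ and $\mathbb E_ne^{c\tau_n}\le C$.

(b) There are measurable rank-one projections $\Pi_n$ with $\Phi(t_m,t_n)\Pi_n=\Pi_m\Phi(t_m,t_n)$ and
$$\|\Phi(t_m,t_n)\Pi_n\|\le Ce^{S_m-S_n}\ \ (m,n\ge0),\qquad \|\Phi(t_m,t_n)(I-\Pi_n)\|\le C\ \ (m\ge n).$$

(c) If $y,y'$ share an $m$-cell and $n\le m$, then $\|s_y(t_n)-s_{y'}(t_n)\|\le Ce^{S_n-S_m}$.

*Hypothesis 3:* (H3) For some $\lambda>0$, the sequence $X_n=S_n-\lambda t_n$ is a martingale, and $\mathbb E_n(X_{n+1}-X_n)^2\ge1$.

*Remark 1:* In applications, $y$ parametrizes a curve of initial points, $t_n$ are return times, and $e^{S_n}$ is the stretching of the curve. No noise is added to the system.

By H2(b), $|X_{n+1}-X_n|\le C\tau_n$. Hence, for small $a>0$,
$$\mathbb E_ke^{a|X_n-X_k|}\le2e^{Ca^2(n-k)},\qquad n\ge k. \tag{6}$$
The Borel–Cantelli lemma gives, almost surely,
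$$\tau_n=o(n),\qquad X_n=o(n),\qquad t_n=O(n). \tag{7}$$
Extend $\Pi_n$ to $\Pi(t)$ by invariance. If (7) holds, then for every $\nu>0$,
$$\begin{aligned}\|\Phi(t,t')\Pi(t')\|&\le C_{y,\nu}\,e^{\lambda(t-t')+\nu(t+t')}&&(t,t'\ge0),\\ \|\Phi(t,t')(I-\Pi(t'))\|&\le C_{y,\nu}\,e^{\nu(t+t')}&&(t\ge t').\end{aligned} \tag{8}$$
Thus $\lambda$ is the largest Lyapunov exponent of a node. If the gain is frozen at $d$, the linear part of (4) has largest exponent
$$\Lambda(d)=\lambda+\alpha(M(d)),$$
where $\alpha$ denotes the largest real part of an eigenvalue.

*Definition 1:* A gain $d$ is *synchronizing* if $\Lambda(d)<0$. A solution is *convergent* if $e(t)\to0$ and $d(t)$ has a finite limit $d^\infty$, its *terminal gain*. The *exponent* of a solution is $\chi=\limsup_{t\to\infty}t^{-1}\log\|e(t)\|$.

## III. Terminal gains of an uncertain chaotic network

Hereafter, write $r(t)=\|e(t)\|$ and $r_n=r(t_n)$.

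### A. Local synchronization

Let $\iota(d)$ count, with multiplicity, the eigenvalues of $M(d)$ whose real parts are at least $-\lambda$. For a gain $d^*$ and $\varepsilon>0$, put
$$Z=\{z:\|z-d^*\|\le\varepsilon,\ \iota(z)=\iota(d^*)\}.$$
Fix an initial state $(e(0),d(0))$ independent of $y$. Let $\mathcal E$ be the set of $y$ for which $r(t)\le\varepsilon$ and $\|d(t)-d^*\|\le\varepsilon$ for all $t\ge0$, and $d(t)$ tends to a point of $Z$.

*Theorem 1:* Suppose that H1–H3 hold and $M(d^*)$ is Hurwitz. There is $\varepsilon>0$ such that, under the controllers (3) and for every initial state, $\chi<0$ for almost every $y\in\mathcal E$. This $\varepsilon$ depends on the reference family only through its compact set and the constants in H2 and H3.

*Proof:* We may assume $e(0)\ne0$. The number $\varepsilon$ is chosen last, and no constant below depends on it.

**Step 1. Basic estimates.** Let $z\in Z$. For small $\varepsilon$, the eigenvalues not counted by $\iota(z)$ stay uniformly to the left of $-\lambda$. The spectral projection $P_z$ of the counted eigenvalues satisfies $\|P_z-P_{d^*}\|\le C\varepsilon$. Put
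$$U_z(m,n)=e^{M(z)(t_m-t_n)}\otimes\Phi(t_m,t_n),\qquad \mathcal P_n^z=P_z\otimes\Pi_n.$$
By H2(b), there is $\gamma\in(0,1]$ such that, for $m\ge n$,
$$\|U_z(m,n)\|\le Ce^{S_m-S_n-\gamma(m-n)}, \tag{9}$$
$$\|U_z(m,n)(I-\mathcal P_n^z)\|\le Ce^{(X_m-X_n)^+-\gamma(m-n)}, \tag{10}$$
$$\|U_z(n,m)\mathcal P_m^z\|\le C(1+t_m-t_n)^Ne^{X_n-X_m}. \tag{11}$$
The first two bounds use the Hurwitz property. For (10), split $I-\mathcal P_n^z$ into $(I-P_z)\otimes\Pi_n$ and $I\otimes(I-\Pi_n)$. The Schur triangular form gives (11) uniformly in $z$.

Let $\beta_n=e^{C_1\tau_n}$ with $C_1$ large. In particular, $\beta_n$ exceeds $\tau_n$ and $e^{|X_{n+1}-X_n|}$. For $y\in\mathcal E$, Gronwall's inequality gives $r\le\beta_nr_n$ on $[t_n,t_{n+1}]$, and
$$\|e(t_{n+1})-U_z(n+1,n)e(t_n)\|\le\beta_nr_n\sup_{[t_n,t_{n+1}]}(r+\|d-z\|). \tag{12}$$

Now let $y,y'\in\mathcal E$ share an $m$-cell. Mark the quantities belonging to $y'$ by a prime, and put $\delta_j=(e'-e,d'-d)(t_j)$. By (5) and H2(c), for $j<m$,
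$$\|\delta_{j+1}-\operatorname{diag}(U'_{d^*}(j+1,j),I)\,\delta_j\|\le\beta_j\big(\varepsilon\|\delta_j\|+e^{S_j-S_m}r_j\big). \tag{13}$$
Define $\ell_n(y)=\sup e^{S_m-S_n}\|\delta_n\|$, where the supremum is over all $m\ge n$ and all such $y'$. The identity block also satisfies (9), because $S_{j+1}-S_j\ge1$. Iterating (13) therefore gives
$$\ell_n\le Ce^{-\gamma(n-k)}\ell_k+C\sum_{j=k}^{n-1}e^{-\gamma(n-j)}\beta_j(\varepsilon\ell_j+r_j). \tag{14}$$

On each $n$-cell, let $\rho_n$ and $\bar r_n$ be the suprema of $r_n+\ell_n$ and of $r_n$ over its points in $\mathcal E$. Both are zero if the cell misses $\mathcal E$. Since $\ell_0=0$, we have $\rho_0\le\varepsilon$. Gronwall's inequality also gives $\rho_{n+1}\le\beta_n\rho_n$.

Put $\xi_n=\|\mathcal P_n^{d^*}e(t_n)\|$. Let $K\ge1$ be a constant to be chosen, and require $\varepsilon\le1/K$. Call an $n$-cell *active* if it meets $\mathcal E$ and
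$$\xi_n\ge\rho_n/K\quad\text{at every point of }\mathcal E\text{ in the cell}.$$
We then call $n$ an active time for the points of that cell. On an active cell, $\rho_n\le CK\varepsilon$.

**Step 2. Decay between active times.** A *kernel* is a family $w(k,n)\ge0$, $k\le n$, with $w(k,n)$ constant on $n$-cells. Kernels are multiplied as triangular matrices, and they act on row sequences from the right. For $0<\theta\le1/2$, define
$$|w|=\sum_{j\ge0}e^{\theta\gamma j}\sup_{k,y}\mathbb E_k\big[w(k,k+j)^{2\theta}\big].$$
Subadditivity of $x^{2\theta}$ and successive conditioning give $|w+w'|\le|w|+|w'|$ and $|ww'|\le|w||w'|$. Let
$$v(k,k)=1,\qquad v(k,n)=\beta_k^2e^{|X_n-X_k|-\gamma(n-k)}\quad(n>k).$$
By (6) and the Cauchy–Schwarz inequality, $\mathbb E_k[v(k,k+j)^{2\theta}]\le Ce^{(C\theta^2-2\theta\gamma)j}$ for small $\theta$. Thus $|v|<\infty$ for small $\theta$.

We claim that, for suitable $\theta$ and $K$, there is a kernel $w\ge v$, independent of $\varepsilon$, with $|w|<\infty$ and
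$$\rho_n\le\rho_kw(k,n)\quad\text{whenever no time strictly between }k\text{ and }n\text{ is active}. \tag{15}$$

Consider sequences indexed from $k$, and put $a=(\rho_k,0,0,\dots)$. At each point of $\mathcal E$, (10), (12) and (14) give
$$r\le\xi+C(a+\varepsilon\rho)v,\qquad \ell\le C(a+\varepsilon\rho+r)v. \tag{16}$$
Since $v\ge I$ entrywise, $r+\ell\le C(a+\varepsilon\rho+\xi)v^2$.

An inactive $m$-cell that meets $\mathcal E$ contains a point $y\in\mathcal E$ with $\xi_m<\rho_m/K$. For $k\le j\le m$, (12) gives $\xi_j\le e^{C(t_m-t_j)}(\xi_m+\varepsilon r_j)$. We also have $\xi_j\le C\rho_j$ and $\rho_m\le e^{C_1(t_m-t_j)}\rho_j$. So, at this point,
$$\xi_j\le C\rho_j\min\{1,K^{-1}e^{C(t_m-t_j)}\}.$$
Let $v_K(j,m)$ be $(v^2)(j,m)$ times this minimum. Note that $\varepsilon v^2\le v_K$. Since $\bar r_m\le r_m(y)+\ell_m(y)$, the inequality
$$\bar r\le C(av^2+\rho v_K) \tag{17}$$
holds at index $m$. Both sides are constant on the cell, and the inequality is trivial at index $k$.

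Under the condition in (15), combining (17) with the second inequality in (16) gives
$$\rho\le Cav^3+C\rho v_Kv\quad\text{at the indices }k,\dots,n-1, \tag{18}$$
where $C$ does not depend on $K$.

Now $v_K(j,m)\le K^{-1}e^{C(t_m-t_j)}$. Fix $\theta$ small enough that H2(a) controls the $2\theta$-th moment of this exponential. Then each term of $|v_K|$ tends to zero as $K\to\infty$. Since $v_K\le v^2$, dominated convergence gives $|v_K|\to0$.

Fix $K$ with $|Cv_Kv|\le1/2$. Iterate (18), and then use $\rho_n\le C\rho_{n-1}v(n-1,n)$. This proves (15), with $w$ a large constant multiple of $v^3\sum_{i\ge0}(Cv_Kv)^i\,v$.

**Step 3. Growth after an active time.** For an integer $T\ge1$, let $W(n,T)$ be the event
$$\max_{n<m\le n+T}(X_m-X_n)\ge T^{1/4},\qquad \max_{n\le j\le k\le n+T}w(j,k)\le T^{1/\theta}.$$
It is a union of $(n+T)$-cells, and
$$\mathbb P_n(W(n,T))\ge1-CT^{-1/8}. \tag{19}$$

Indeed, the second condition fails with probability at most $C/T$, by Markov's inequality. For the first, stop $X_m-X_n$ when it leaves $(-T^{3/8},T^{1/4})$, or after $T$ steps, and call the stopped value $\Xi$. The largest of the $T$ increments in absolute value has fourth moment at most $CT$. Hence
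$$\mathbb E_n\Xi^2\le CT^{3/4},\qquad \mathbb E_n\Xi^-=\mathbb E_n\Xi^+\le CT^{1/4}.$$
By H3, the expected number of steps is at most $\mathbb E_n\Xi^2$, so the probability of no exit is at most $CT^{-1/4}$. The probability of a lower exit is at most $CT^{-1/8}$. This proves (19).

We next find constants $c_1,T_0$ with the following property. Let $T\ge T_0$, $y\in\mathcal E\cap W(n,T)$ and $z\in Z$. If $n$ is active and $r+\|d-z\|\le T^{-c_1}$ on $[t_n,t_{n+T}]$, then
$$\max_{n<m\le n+T}r_m\ge T^{-c_1}e^{T^{1/4}}\rho_n. \tag{20}$$

Choose $m\in(n,n+T]$ with $X_m-X_n\ge T^{1/4}$. Put $\eta=T^{-c_1}$, $\tilde r_j=e^{X_n-X_j}r_j$ and $\tilde r=\max_{n\le j\le m}\tilde r_j$. On $W(n,T)$, the quantities $v$, $\beta_j$ and $t_m-t_n$ are bounded by fixed powers of $T$. Iterate (12) backward from $m$ using (11), and forward from $n$ using (10). For $n\le j\le m$ this yields
$$e^{X_n-X_j}\|\mathcal P_j^ze(t_j)\|\le A(\tilde r_m+\eta\tilde r),$$
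$$e^{X_n-X_j}\|(I-\mathcal P_j^z)e(t_j)\|\le A(r_n+\eta\tilde r),$$
where $A=T^{c_2}$ and $c_2$ does not depend on $c_1$.

Take $c_1=2c_2+1$ and $T_0\ge8K$. Adding the two bounds gives $\tilde r\le2A(\tilde r_m+r_n)$. For small $\varepsilon$, activity implies $\|\mathcal P_n^ze(t_n)\|\ge\rho_n/(2K)$. The first bound at $j=n$ then gives
$$\frac{\rho_n}{2K}\le A\tilde r_m+\frac2T(\tilde r_m+\rho_n).$$
Thus $\tilde r_m\ge\rho_n/(8KA)$, and (20) follows.

**Step 4. Summability.** We show that
$$\mathbb E\sum_n\rho_n^\theta<\infty. \tag{21}$$
Let $\hat\rho_n$ equal $\rho_n$ on active cells and zero elsewhere. For small $\varepsilon$, $\hat\rho_n\le1$. Put $\mu_J=\mathbb E\sum_{n\le J}\rho_n^\theta$, which is finite by H2(a). By (15),
$$\rho_n\le\rho_0w(0,n)+\sum_{k\le n}\hat\rho_kw(k,n).$$
Since $\mathbb E_k[w(k,n)^\theta]$ decays exponentially in $n-k$, it follows that
$$\mu_J\le C+C\,\mathbb E\sum_{n\le J}\hat\rho_n^\theta. \tag{22}$$

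Take $T\ge T_0$ with $\mathbb P_n(W(n,T))\ge1/2$, and require $2\varepsilon\le T^{-c_1}$. Let $D_n$ be the event that the $n$-cell meets $\mathcal E$ but the $(n+T)$-cell does not. Each $y$ belongs to at most $T$ of these events. By (20) with $z=d^*$, on $W(n,T)$ we have
$$\hat\rho_n^\theta\le\mathbf 1_{D_n}+\sigma_T\sum_{m=n+1}^{n+T}\min\{1,\rho_m^\theta\},\qquad \sigma_T=\big(T^{c_1}e^{-T^{1/4}}\big)^\theta.$$
Consequently,
$$\tfrac12\,\mathbb E\sum_{n\le J}\hat\rho_n^\theta\le T+T\sigma_T(\mu_J+T).$$
Since $T\sigma_T\to0$, we can fix $T$ so large that this inequality and (22) bound $\mu_J$ independently of $J$. This proves (21).

**Step 5. Escape.** Say that an $n$-cell has *level* $L>0$ if it is active, $\rho_n\ge e^{-L}$, and
$$\|d(t_n)-z\|\le e^{-\sqrt L}$$
for some $z\in Z$ and some point of $\mathcal E$ in the cell. Let $q(L)$ be the supremum of $\mathbb P_n(\mathcal E)$ over all $n$ and all $n$-cells of level $L$, or zero if there are none. Then $q(L)=0$ for $L<L_0=-\log(CK\varepsilon)$. For small $\varepsilon$, we claim that
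$$q(L)\le L^{-1/2}+q(L^{3/4}),\qquad L\ge L_0. \tag{23}$$

Take an $n$-cell of level $L$, and put $L'=L^{3/4}$. If $\rho_n\ge e^{-L'}$, the cell already has level $L'$. Otherwise, by the definition of $\ell_n$, all its points in $\mathcal E$ satisfy
$$\|d(t_n)-z\|\le e^{-\sqrt L}+e^{-L'}.$$
Now let $T=\lceil L^5\rceil$. By (19), $W(n,T)$ fails with conditional probability at most $L^{-1/2}$.

Consider $y\in\mathcal E\cap W(n,T)$ in the cell. Let $k$ be the first active time in $(n,n+T]$ with $\rho_k\ge e^{-L'}$, and put $k=n+T$ if there is none. By (15), $\rho_j\le T^{1/\theta}e^{-L'}$ for $n\le j<k$. Thus $r\le L^Ce^{-L'}$ on $[t_n,t_k]$, an interval of length at most $L^C$. Since $\|\dot d\|\le Cr^2$,
$$r+\|d-z\|\le2e^{-\sqrt L}\quad\text{on }[t_n,t_k].$$
If there were no such active time, (20) would give $r_m\ge T^{-c_1}e^{L^{5/4}-L}>1$ for some $m$, which is impossible on $\mathcal E$. Hence the $k$-cell of $y$ has level $L'$.

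So the points of $\mathcal E\cap W(n,T)$ in the original cell are covered by subcells of level $L'$. The maximal such subcells are disjoint, and (23) follows. Iterating it, we obtain for small $\varepsilon$
$$q(L)\le\sum_{i\ge0}L_0^{-\frac12(4/3)^i}\le\frac12\quad\text{for all }L. \tag{24}$$

**Step 6. Conclusion.** By (21) and $|w|<\infty$, almost surely
$$\sum_k\Big(\rho_k\sup_nw(k,n)^2\Big)^\theta<\infty.$$
Hence $\rho_k\to0$, and $\rho_k\sup_nw(k,n)\le\rho_k^{1/2}$ for large $k$. Moreover $\sum_k\beta_k^3\rho_k<\infty$, because $\beta_k^2\le Cw(k,k+1)$.

Suppose that such a point $y\in\mathcal E$ has infinitely many active times. Infinitely many of them, $n$, satisfy $\rho_n\ge\rho_k$ for every later active time $k$. For large such $n$, (15) gives $\rho_j\le\rho_n^{1/2}$ for all $j\ge n$. Therefore
$$\|d(t_n)-d^\infty\|\le C\sum_{j\ge n}\beta_j^3\rho_j^2\le\rho_n^{1/2}.$$
The $n$-cell thus has level $\log(1/\rho_n)$. By (24), $\mathbb P_n(\mathcal E)\le1/2$ infinitely often at $y$. But Lévy's zero-one law gives $\mathbb P_n(\mathcal E)\to1$ almost everywhere on $\mathcal E$.

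Hence almost every $y\in\mathcal E$ has finitely many active times, so $r_n\le\rho_kw(k,n)$ for some $k$ and all $n\ge k$. Almost surely $\sum_ne^{\theta\gamma n}w(k,n)^{2\theta}<\infty$ for every $k$. Thus $r_n=O(e^{-\gamma n/2})$, and (7) gives $\chi<0$. ∎

### B. Global synchronization

Exponential decay of one solution does not yet show that its terminal gain is synchronizing, since the solution could lie on a stable manifold. The next criterion excludes this almost surely and removes the restriction to a neighborhood.

*Theorem 2:* Suppose that H1–H3 hold, and apply the controllers (3). For almost every $(y,e(0),d(0))$ with respect to $\mathbb P\times$ Lebesgue measure, the following is true. If the solution is convergent and $M(d^\infty)$ is Hurwitz, then
$$\chi=\Lambda(d^\infty)<0.$$

*Proof:* For each value of $\iota$, consider the gains $d$ with that value and with $M(d)$ Hurwitz. Cover this set by countably many open balls, centered in it, whose radii are given by Theorem 1. From some time $t_n$ onward, a solution as in the statement satisfies the conditions defining $\mathcal E$ for one of these balls.

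The references in an $n$-cell, restarted at $t_n$, satisfy H2 and H3 with the same constants. For each $y$, the solution map from time $0$ to time $t_n$ is a diffeomorphism of its open domain onto its image. Theorem 1 and Fubini's theorem therefore give $\chi<0$ outside a null set.

Fix $y$ satisfying (8), and a solution with $\chi<0$ and $M(d^\infty)$ Hurwitz. Put
$$U(t,t')=e^{M(d^\infty)(t-t')}\otimes\Phi(t,t').$$
For every $\nu>0$ and $t\ge t'$, one has $\|U(t,t')\|\le Ce^{(\Lambda(d^\infty)+\nu)(t-t')+\nu t'}$. The remaining terms in (4) are $O(r+\|d-d^\infty\|)\,r$, with an exponentially decaying coefficient. Gronwall's inequality gives $\chi\le\Lambda(d^\infty)$.

Suppose that this inequality is strict. Then there are rationals $\kappa<0$ and $\nu>0$, and an integer $j$, such that
$$r(t)\le je^{(\kappa-2\nu)t}\ \ (t\ge0),\qquad \alpha(M(d^\infty))<\kappa<\Lambda(d^\infty),$$
and no eigenvalue of $M(d^\infty)$ has real part $\kappa-\lambda$. Fix $(\kappa,\nu,j)$, and let $\mathcal B$ be the Borel set of initial states with these properties. It suffices to prove that $\mathcal B$ is null.

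Fix a solution starting in $\mathcal B$. Let $P\ne0$ be the spectral projection of $M(d^\infty)$ for real parts greater than $\kappa-\lambda$, and put $\mathcal P(t)=P\otimes\Pi(t)$. By (8), the bound $Ce^{\kappa(t-t')+\nu t'}$ holds for $U(t,t')(I-\mathcal P(t'))$ when $t\ge t'$, and for $U(t,t')\mathcal P(t')$ when $t\le t'$.

For a second solution starting in $\mathcal B$ and a time $t_*$, put
$$\delta=e'-e,\qquad \Gamma=\sup_{t\ge t_*}e^{-\kappa t}\|\delta(t)\|,\qquad \Delta=\|d'(t_*)-d(t_*)\|.$$
The updating laws give $\|d'-d\|\le\Delta+C\Gamma$ after $t_*$. Thus $\delta$ solves the linear system with transition matrix $U$ and a forcing term $\tilde g$ satisfying
$$\|\tilde g\|\le C(r+r'+\|d-d^\infty\|)\|\delta\|+C\|d'-d\|r'\le Ce^{(\kappa-2\nu)t}(\Gamma+\Delta).$$
Since $\delta=O(e^{(\kappa-2\nu)t})$, variation of constants gives
$$\delta(t)=U(t,t_*)(I-\mathcal P)\delta(t_*)+\int_{t_*}^tU(t,t')(I-\mathcal P)\tilde g\,dt'-\int_t^\infty U(t,t')\mathcal P\tilde g\,dt'.$$
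Hence
$$\Gamma\le C_{t_*}\|(I-\mathcal P)\delta(t_*)\|+Ce^{-\nu t_*}(\Gamma+\Delta).$$
Choose $t_*$ large, depending only on the first solution. Then
$$\|\delta(t_*)\|\le C_{t_*}\big(\|(I-\mathcal P)\delta(t_*)\|+\Delta\big).$$
Since $\mathcal P\ne0$, the image of $\mathcal B$ at time $t_*$ misses an open cone with vertex at the first solution. The solution map is a local diffeomorphism, so no point of $\mathcal B$ is a density point of $\mathcal B$. By Lebesgue's density theorem, $\mathcal B$ is null. ∎

*Remark 2:* A synchronizing gain can be reused without adaptation. If $\Lambda(d)+2\nu<0$, then for the frozen network and almost every reference, $z(t)=e^{-(\Lambda(d)+\nu)t}r(t)$ satisfies
$$z(t)\le Cz(0)+C\int_0^te^{(\Lambda(d)+2\nu)t'}z(t')^2\,dt'$$
while $r\le1$. Hence all sufficiently small errors decay exponentially.

### C. Lorenz networks

Let
$$f(s)=\big(10(s_2-s_1),\ 28s_1-s_2-s_1s_3,\ s_1s_2-\tfrac83s_3\big)^T,$$
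and let $\lambda$ be the positive Lyapunov exponent of the physical measure of the Lorenz attractor.

*Theorem 3:* Consider network (1) with these nodes, the controllers (2), and $h_i=\sum_jb_{ij}x_j$, where $B=(b_{ij})$ is any real matrix with zero row sums. Consider initial data with $s(0)$ in the basin of the attractor and
$$d_i(0)\ge b_{ii}+\sum_{j\ne i}|b_{ij}|,\qquad 1\le i\le N. \tag{25}$$
For Lebesgue almost all such $(s(0),x(0),d(0))$, the solution is convergent and
$$\chi=\lambda+\alpha\big(B-\operatorname{diag}(d_1^\infty,\dots,d_N^\infty)\big)<0.$$
If the off-diagonal weights are nonnegative, (25) reduces to $d_i(0)\ge0$.

*Proof:* Let $\lambda_u=(\sqrt{1201}-11)/2$ be the unstable eigenvalue at the origin. We use the following published description of the attractor, which rests on Tucker's theorem [15]. See [16], [17, Sec. 2], [18, Secs. 2 and 4] and [19].

- **(L1)** Near the attractor there is a continuous, invariant, uniformly contracting line field $E^s$. Planes uniformly transverse to $E^s$ remain so in forward time. Almost every orbit in the basin meets a $C^{1+\epsilon}$ cross-section $\Sigma$ made of strong stable leaves. These leaves are vertical in suitable $C^{1+\epsilon}$ coordinates on $\Sigma$.
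- **(L2)** The return time $\bar R$ is constant on leaves. The quotient return map $\bar f$ on $[-1,1]\setminus\{0\}$ has two increasing $C^1$ branches, with $\bar f(0^\mp)=\pm1$ and $0<\bar f(1)<1$. Every open interval has an iterate containing $(0,1)$. Moreover,
$$\log\bar f'(x)=\Big(1-\frac{8}{3\lambda_u}\Big)\log\frac1{|x|}+O(1),\qquad \bar R(x)=\frac1{\lambda_u}\log\frac1{|x|}+O(1).$$
- **(L3)** On some open interval $Y$, $\bar f$ induces a uniformly expanding map $F$ with countably many full branches and bounded Hölder distortion. The induced return time $R$ has exponential tails and satisfies $|R'|\le CF'$.

Let $\mathbb P$ be the absolutely continuous invariant probability of $F$. It is standard that its density is bounded above and below, and that the transfer operator $\mathcal L$ has a spectral gap on Hölder functions. By (L2), every point of $(-1,1)$ is an iterate of a point of $Y$. It follows that almost every orbit of $\bar f$ enters $Y$.

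Put $\bar\psi=\log\bar f'-\lambda\bar R$ and $\psi=\log F'-\lambda R$. Since $\lambda=\mathbb E\log F'/\mathbb ER$, we have $\mathbb E\psi=0$. Write $\psi_n$ and $R_n$ for the Birkhoff sums under $F$.

**Step 1. The inequality $\lambda<\lambda_u-8/3$.** Divide the first tangent coordinate by $\sqrt{10/28}$. The symmetric part of the Jacobian becomes
$$\begin{pmatrix}-10&a&b\\a&-1&0\\b&0&-8/3\end{pmatrix},\qquad a^2=\tfrac5{56}(56-s_3)^2,\quad b^2=\tfrac5{56}s_2^2.$$
Its smallest eigenvalue $\mu\le-10$ satisfies
$$(\mu+10)(\mu+1)=a^2+\frac{\mu+1}{\mu+8/3}\,b^2\le a^2+\tfrac32b^2.$$
Let $\langle\cdot\rangle$ denote the average for the physical measure. Averaging the derivative of $s_2^2+(s_3-28)^2$ gives $\langle s_2^2\rangle=\frac83\langle28s_3-s_3^2\rangle$. Hence
$$\big\langle a^2+\tfrac32b^2\big\rangle=280-\tfrac{15}{56}\langle s_3^2\rangle<280.$$
By Jensen's inequality, the smallest Lyapunov exponent is at least $\langle\mu\rangle>-(11+\sqrt{1201})/2$. The three exponents are $\lambda$, $0$ and $-41/3-\lambda$. Thus $\lambda<\lambda_u-8/3$. By (L2),
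$$\bar\psi(x)\to+\infty\quad\text{as }x\to0. \tag{26}$$

**Step 2. The expansion fluctuates.** Following [12], put $\phi=\sum_{j\ge1}\mathcal L^j\psi$. This function is bounded, because $\mathcal L\psi$ is Hölder with mean zero. We have
$$\psi=\psi^*+\phi\circ F-\phi,\qquad \mathcal L\psi^*=0.$$
The functions $\psi^*\circ F^j$ are orthogonal. So $\mathbb E\psi_n^2\to\infty$ unless $\psi^*=0$.

Suppose that $\psi^*=0$. On the tower over $F$, define $\hat\phi(y,l)=\phi(y)+\sum_{i<l}\bar\psi(\bar f^iy)$. Its increments along tower orbits equal $\bar\psi$. By the ergodic theorem, the Birkhoff sums of $\bar\psi$ starting at $x=\bar f^ly$ have a limiting empirical distribution, namely the law of $\hat\phi$ translated by $-\hat\phi(y,l)$. Thus $\hat\phi(y,l)$ is almost everywhere determined by $x$. In other words, $\phi$ extends to $(-1,1)$ with
$$\phi\circ\bar f-\phi=\bar\psi\quad\text{almost everywhere}.$$

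Each point of $(-1,1)$ is reached from $Y$ by a local diffeomorphism along which $\bar\psi$ is locally bounded. Hence $\phi$ is essentially bounded near every such point, in particular near $0$ and $\bar f(1)$. However,
$$\phi(\bar f^2x)-\phi(x)=\bar\psi(x)+\bar\psi(\bar fx),$$
and by (26) the right side tends to infinity as $x\to0^-$. This contradiction proves that $\mathbb E\psi_n^2\to\infty$.

**Step 3. Verification of H2 and H3.** Let $y\mapsto s_y(0)$ be any horizontal line of $\Sigma$ over $Y$, with tangent $\zeta$. Take the branch intervals of $F^n$ as the $n$-cells. By (L3), $|R_n'|\le C(F^n)'$, and both $R_n$ and $\log(F^n)'$ vary by $O(1)$ on each $n$-cell. Let $t_n$ be the infimum of $R_n$ on the cell.

Conditionally on an $n$-cell, $F^n$ has a density that is uniformly Hölder and bounded above and below. Hence $|\mathbb E_n(\psi\circ F^{n+j})|\le Ce^{-cj}$. It follows that $X_n=\lim_m\mathbb E_n\psi_m$ is a martingale with $X_n=\psi_n+O(1)$. Put
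$$S_n=X_n+\lambda t_n=\log(F^n)'+O(1).$$
We also have $\mathbb E_n(X_{n+j}-X_n)^2\ge c\,\mathbb E\psi_j^2-C$. By Step 2, H2(a) and H3 hold once $F$ is replaced by a sufficiently high iterate.

The vector
$$\frac{d}{dy}s_y(R_n(y))=\Phi(R_n,0)\zeta+R_n'f$$
is tangent to $\Sigma$, with horizontal component $(F^n)'$. It lies in the image of the plane spanned by $\zeta$ and $f$, so by (L1) its length is comparable to $(F^n)'$. Since $|R_n'|\le C(F^n)'$, the vector $\Phi(R_n,0)\zeta$ also has length comparable to $(F^n)'$, and its angle with $E^s\oplus\mathbb Rf$ is bounded below.

Let $\Pi(t)$ project onto the line of $\Phi(t,0)\zeta$ along $E^s\oplus\mathbb Rf$. On this plane, transitions between visits to $\Sigma$ are bounded, because $E^s$ contracts and $f$ is carried to $f$. As $t_n=R_n+O(1)$, H2(b) follows. Finally, integrate $\|\partial_ys_y(t_n)\|\le Ce^{S_n}$ over an $m$-cell, whose length is at most $Ce^{-S_m}$. This gives H2(c).

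**Step 4. Convergence.** The quadratic part of $f$ is orthogonal to its argument. Since $s$ is bounded,
$$e_i^T[f(s+e_i)-f(s)]=e_i^TDf(s)e_i\le C\|e_i\|^2$$
for errors of any size. The Lyapunov function of [1],
$$V=\tfrac12\|e\|^2+\sum_i\frac{(d_i-\hat d)^2}{2k_i},$$
therefore satisfies $\dot V\le-\|e\|^2$ for large $\hat d$. So every solution is bounded, the gains converge, and $e\to0$ by Barbalat's lemma.

For almost all data, the inequalities (25) are strict. Since the gains are nondecreasing, Gershgorin's theorem shows that $M(d^\infty)$ is Hurwitz. Theorem 2 now applies on every horizontal line over $Y$. Almost every orbit in the basin reaches one of these lines, so Fubini's theorem in flow boxes completes the proof. ∎

Taking $N=1$ gives the drive-response case.

*Corollary 1:* Let one Lorenz system track another under (2). For Lebesgue almost all initial data with $s(0)$ in the basin of the attractor and $d(0)\ge0$, one has $d^\infty>\lambda$, and the error has exponent $\lambda-d^\infty$.

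## IV. An example

This section shows that the variance condition in H3 cannot be removed from Theorem 2. The example is in the spirit of [8].

Take $N=p=1$, $h=0$, $k_1=1$ and $s\equiv0$. Let $f$ be smooth and globally Lipschitz, with $f(x)=x-3x^2$ on $[0,1]$. By [1], every solution is convergent. Let $Y$ be a single point and $t_n=S_n=n$. Then H1 and H2 hold, $\lambda=1$, and $X_n\equiv0$ is a martingale. Only the variance condition fails.

For $0\le e\le1$, the closed loop is
$$\dot e=(1-d)e-3e^2,\qquad \dot d=e^2.$$
The open triangle $0<e<1-d<1$ is forward invariant. Indeed, $e$ cannot reach zero, $d$ increases, and on the side $e=1-d$ one has
$$\frac{d}{dt}(1-d-e)=e^2>0.$$
Thus $d^\infty\le1$ for every solution starting in the triangle. If $d^\infty<1$, then $\dot e>0$ whenever $e$ is small, which contradicts $e\to0$. Hence $d^\infty=1$.

So $M(d^\infty)=-1$ is Hurwitz, yet $\Lambda(d^\infty)=0$. Moreover, $\dot e\ge-3e^2$ gives
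$$e(t)\ge\frac{e(0)}{1+3e(0)t}.$$
On an open set of initial data, the terminal gain is therefore not synchronizing and the convergence is not exponential.

*Remark 3:* The example and Corollary 1 use the same controller, and in both cases the reference has a positive Lyapunov exponent. With constant expansion, the gain can settle exactly on the threshold. With the fluctuating expansion of the Lorenz attractor, it almost surely passes the threshold.

## V. Conclusions

For Lorenz networks with linear full-state diffusive coupling, a reference in the basin of the attractor and initial gains satisfying (25), the adaptive law of [1] almost surely ends at a synchronizing gain. The error decays with the Lyapunov exponent of the frozen network. Under H1–H3, the same conclusion holds for the wider family (3), for almost every convergent solution whose terminal coupling matrix is Hurwitz. Partial-state couplings, nodes with several expanding directions, and non-Hurwitz terminal coupling matrices are not treated here.
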